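# The Limits of Symmetry Breaking with Polynomial Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of constraint satisfaction problems (CSPs) is *conservative* if it is closed under shrinking domains. Januschowski, Smith and van Dongen (2010) state that a conservative class with polynomial delay keeps this property when lexleader constraints from a family called LEX are added. We cannot give a simpler proof of this statement at full strength, because it is false unless P = NP. We show that it is equivalent to P = NP, and that the oracle bound from which it was derived is false unconditionally. Both counterexamples consist of disjoint Boolean disequalities with polynomially many lexleader constraints. We then give short proofs of three cases in which polynomial delay does hold: LEX constraints on their own, conservative classes with polynomial delay whose interchangeable rows are ordered, and such classes with a fully listed group of variable symmetries. For a variable order given in the input, the original statement is true for transpositions and, unless P = NP, false for products of two disjoint transpositions.

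## 1 Introduction

A CSP may have exponentially many solutions, so an algorithm that lists them is best judged by the time it spends between outputs. When this time is polynomial, the algorithm has *polynomial delay*. If the CSP is symmetric, many of the listed solutions are redundant. The usual remedy is to add *lexleader constraints* (Crawford et al., 1996), which discard a solution whenever one of a chosen set of symmetries maps it to a lexicographically smaller one.

Januschowski, Smith and van Dongen (2010), from here on JSD, ask whether this remedy is compatible with polynomial delay. Their main result has two parts.

- **Claim A** (JSD, Theorem 7). A backtrack search that propagates lexleader constraints in LEX, and consults an oracle for the remaining constraints, makes polynomially many oracle calls before, between and after its outputs.
- **Claim B** (JSD, Corollaries 8 and 9). Every conservative class with polynomial delay still has polynomial delay after lexleader constraints in LEX are added for some of its symmetries.

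**Main Contribution.** Our aim was a simpler proof of this result, but the result is incorrect as stated. We prove that *Claim A is false* and that *Claim B holds if and only if P = NP*. Both facts follow from one construction. Starting from a CSP made of disjoint disequalities, we choose symmetries whose lexleader constraints leave one trivial solution, and one further solution for each satisfying assignment of a given formula. The construction works for every variable order, so choosing the order to suit the CSP, as JSD allow, does not help.

We also recover part of the result. We reprove, without constraint propagation, the theorem of JSD that LEX constraints alone have polynomial delay. We prove Claim B for exchanges of rows, which include all transpositions and hence the motivating alldifferent example of JSD. Finally, we prove it for complete symmetry breaking with one constraint per element of a group of variable symmetries.

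**Structure of the Paper.** Sections 2 and 3 fix notation and review earlier work. Section 4 treats lexleader constraints on their own. Section 5 combines them with other constraints, giving first the counterexamples and then the positive results.

## 2 Notation and Definitions

A CSP $C$ has $n$ variables, and its constraints are given as lists of allowed tuples. As in JSD, all variables initially share an integer domain $D=[\min,\max]$. We take the size of $C$ to be at least $n$ and $|D|$, and we measure time on a random access machine.

A *domain reduction* restricts a variable to a subset of its domain, either directly or by a unary constraint. A class is *conservative* if it is closed under domain reductions. It has *polynomial delay* if some algorithm lists the solutions of each instance without repetition, using polynomial time before the first output, between outputs, and after the last output. In a conservative class with polynomial delay, we can decide satisfiability under any domain reductions in polynomial time: we run the algorithm on the reduced instance until it prints a solution or stops.

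Given an order $[x_1,\dots,x_n]$, we view an assignment $s$ as the tuple $(s(x_1),\dots,s(x_n))$. A *prefix* is an assignment to $x_1,\dots,x_i$ for some $i\ge 0$.

A *symmetry* of $C$ is, in this paper, a permutation $\sigma$ of the variables that preserves the set of partial assignments forbidden by individual constraints. JSD call this a variable constraint symmetry. If $s$ is a solution, then so is the assignment $s^\sigma$ defined by $s^\sigma(x)=s(\sigma(x))$. The *lexleader constraint* of $\sigma$ is
$$s\le_{lex}s^\sigma .$$
It is stored as two lists of variables. For a set $S$ of symmetries, $C+S$ denotes $C$ together with the lexleader constraints of all members of $S$.

A constraint is *generalised arc consistent* (GAC) if every value of every variable in its scope has a *support*, that is, occurs in an allowed tuple drawn from the current domains. Enforcing GAC on a set of constraints means deleting unsupported values until each constraint is GAC.

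## 3 Related Work

The closest work is that of JSD, and we know of no earlier correction to it. We reuse three of their ideas. Theorem 3 completes a prefix with the value max. Theorem 7 hides a hard problem behind a trivial solution by means of an extra value, as an example in their introduction does. Theorem 8 repairs their argument of replacing a solution by a smaller symmetric image.

Several hardness results for lexleader constraints are known. Recognising the least assignment in an orbit is intractable in general (Crawford et al., 1996). Removing all values that have no support in a *conjunction* of lexicographic constraints is NP-hard (Bessière et al., 2004), even for the constraints that order the rows and columns of a matrix (Katsirelos et al., 2010). These propagation results start from arbitrary domains and do not exclude polynomial delay, as Theorem 3 illustrates.

Scheder and Tantow (2025) show that, given a solution of a symmetric formula, it is PLS-complete to find one that satisfies a list of lexleader constraints. Like them, we use the standard encoding of a bit by two complementary variables, so that a transposition negates the bit. In our setting the first solution is easy to find, and the difficulty lies in the second.

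Our positive results use standard tools. Lemma 2 is backtracking with an extension test (see e.g. Cohen, 2004). Ordering interchangeable rows lexicographically is studied by Flener et al. (2002). Regularising the delay with a queue is folklore (see Capelli and Strozecki, 2021). The only external results that our proofs need are the NP-completeness of graph 3-colouring and of 3-SAT with three distinct variables per clause (Garey and Johnson, 1979).

## 4 CSPs Consisting of Lexleader Constraints

We recall the family LEX and show that, in the absence of other constraints, its solutions are easy to list.

**Definition 1** (LEX and LCSP, after JSD). *A constraint is in LEX for the order $[x_1,\dots,x_n]$ if it has the form*
$$[x_{\ell_1},\dots,x_{\ell_k}]\le_{lex}[x_{r_1},\dots,x_{r_k}] \tag{1}$$
*with $\ell_1<\dots<\ell_k$ and $\ell_j\le r_j$ for all $j$. LCSP is the class of CSPs over a common domain $[\min,\max]$ that have only such constraints.*

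Suppose that $\sigma$ is a product of disjoint transpositions $(x_{\ell_j}\ x_{r_j})$, numbered so that $\ell_j<r_j$ and $\ell_1<\dots<\ell_k$. The first difference between $s$ and $s^\sigma$, if any, occurs at some $x_{\ell_j}$. So the lexleader constraint of $\sigma$ reduces to (1) and is in LEX, whatever the order. All symmetries in our counterexamples are of this kind.

**Lemma 2.** *Suppose that, for the instances of a class with given variable orders, we can decide in polynomial time whether a prefix extends to a solution. Then we can list the solutions in lexicographic order with polynomial delay.*

*Proof.* Search the prefixes depth first, trying values in increasing order and entering only prefixes that extend to a solution. Every node entered leads to an output. So there are $O(n|D|)$ tests before the first output, between outputs and after the last. □

**Theorem 3** (JSD, Theorem 6). *LCSP has polynomial delay.*

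*Proof.* By Lemma 2, it suffices to show that a prefix extends to a solution exactly when padding it with max gives a solution. So let $s$ be a solution, and let $s'$ agree with $s$ on $x_1,\dots,x_i$ and equal max elsewhere. In a constraint (1), the positions with $\ell_j\le i$ form an initial segment. On this segment, passing from $s$ to $s'$ leaves the left side unchanged and decreases no entry on the right. At every later position we have $i<\ell_j\le r_j$, so both entries are max. Hence $s'$ satisfies (1). □

## 5 Adding Lexleader Constraints to Symmetric CSPs

For a class $K$, let $K_{\mathrm{LEX}}$ consist of the instances $C+S$ where $C\in K$ and the lexleader constraints of $S$ are in LEX. Claim B says that $K_{\mathrm{LEX}}$ has polynomial delay whenever $K$ is conservative and has polynomial delay.

Claim A concerns Algorithm 1 of JSD. This algorithm searches the prefixes depth first, in the variable order of the lexleader constraints and with increasing values. After each assignment it enforces GAC on the lexleader constraints. It then asks an oracle whether $C$ has a solution that extends the prefix within the reduced domains, and it descends exactly when the answer is yes.

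### 5.1 When Polynomial Delay Is Lost

Let $M_n$ be the CSP with $n$ disjoint pairs of variables over $\{0,1\}$, in which the two variables of each pair must differ. In the following, every clause of a formula has three distinct variables.

**Lemma 4.** *Given a 3-CNF formula $F$ in $m$ variables and any order on the variables of $M_{m+3}$, we can construct in polynomial time a set $S_F$ of $O(m^3)$ symmetries, each a product of disjoint transpositions, such that $M_{m+3}+S_F$ has exactly one more solution than $F$ has satisfying assignments.*

*Proof.* Take the earlier variable of each pair and name these variables, in order,
$$a,\ b,\ w,\ y_1,\ \dots,\ y_m .$$
They determine a solution of $M_{m+3}$, and two distinct solutions first differ at one of them. So we may write and compare solutions as tuples $(a,b,w,y)$.

Write $\bar u$ for the partner of a variable $u$, and identify the literals of $F$ with the variables $y_i$ and $\bar y_i$. For $u$ and $v$ in different pairs, let
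$$\mathrm{flip}(u)=(u\ \bar u),\qquad \mathrm{swap}(u,v)=(u\ v)(\bar u\ \bar v).$$
These permutations map pairs to pairs, so they are symmetries. The set $S_F$ consists of

1. $\mathrm{flip}(a)$ and $\mathrm{flip}(b)$;
2. $\mathrm{swap}(a,w)\,\mathrm{flip}(y_i)$ for each $i$;
3. $\mathrm{swap}(a,p)\,\mathrm{swap}(b,q)\,\mathrm{swap}(w,r)$ for each distinct clause $p\vee q\vee r$ of $F$.

In each of these products, the transpositions are disjoint. The constraints of type 1 say that $a=b=0$, so we are left with two cases.

*Case $w=0$.* A symmetry of type 2 now only negates $y_i$, so its constraint says that $y_i=0$. This leaves the all-zero tuple. It is the least solution of $M_{m+3}$ and therefore satisfies every lexleader constraint.

*Case $w=1$.* The solution begins with $(0,0,1)$. Its image under a symmetry of type 2 begins with $(1,0,0)$, so these constraints hold. Its image under a symmetry of type 3 begins with the values of $(p,q,r)$.

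- If these are $(0,0,0)$, the image is smaller.
- If they are $(0,0,1)$, only equal values are exchanged, and the image is the solution itself.
- Otherwise, the image is larger.

So the constraint holds exactly when the clause is true.

The solutions of $M_{m+3}+S_F$ are thus the all-zero tuple and the tuples $(0,0,1,y)$ for which $y$ satisfies $F$. □

We first apply the lemma to Claim A. No complexity assumption is needed here.

**Theorem 5.** *For every $k\ge1$ and every order on the $2k+12$ variables of $M_{k+6}$, there are $k+13$ lexleader constraints in LEX that leave exactly one solution, and on which Algorithm 1 of JSD makes at least $2^k$ oracle calls. Hence Claim A is false.*

*Proof.* Let $F$ have the variables $y_1,\dots,y_{k+3}$ and consist of all eight clauses on the last three of them. Then $|S_F|=k+13$. Since $F$ is unsatisfiable, exactly one solution remains.

Fix $t\in\{0,1\}^k$. Let $B_t$ be the set of the eight solutions of $M_{k+6}$ with $(a,b,w)=(0,0,1)$ and $(y_1,\dots,y_k)=t$. For each variable $x$, let $D_t(x)$ be the set of values that $x$ takes in $B_t$.

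Each value in $D_t(x)$ is taken by at least four members of $B_t$. By the proof of Lemma 4, each lexleader constraint rejects at most one member of $B_t$. So every lexleader constraint is GAC on the domains $D_t$. Consequently, enforcing GAC on domains that contain $D_t$ never deletes a value of $D_t$, since the first value so deleted would still have had a support.

All members of $B_t$ share the same prefix on the variables before $y_{k+1}$. Along the branch to this prefix, the domains contain $D_t$, so the oracle always answers yes. The algorithm therefore reaches the prefix and calls the oracle there. The $2^k$ choices of $t$ give distinct prefixes. As there is only one output, at least $2^{k-1}$ calls occur with no output between them. □

This example also locates the error in the proof of JSD. They take a solution $s$ of $C$ that extends the current prefix but has a smaller image $s^\sigma$. They argue that if the two first differ inside the prefix, then propagation would have made the oracle reject it. Now take $s\in B_t$, and let $\sigma$ belong to the clause that $s$ falsifies. The first difference is at the assigned variable $w$, yet propagation has deleted no value of $s$.

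Next we show that no other algorithm can establish Claim B, unless P = NP. Let DISJ be the class of CSPs with values in $\{0,1\}$ whose non-unary constraints have pairwise disjoint scopes. This class is conservative and contains every $M_n$. We can test a prefix by inspecting each scope separately, so DISJ has polynomial delay by Lemma 2.

**Theorem 6.** *Let $K$ be a class that contains every $M_n$. If $K_{\mathrm{LEX}}$ has polynomial delay, then P = NP. This remains so if we admit only $O(n^3)$ lexleader constraints on $n$ variables, and if the variable order is prescribed by any polynomial-time function of the CSP in $K$. Moreover, Claim B holds if and only if P = NP.*

*Proof.* Given $F$, build $M_{m+3}$, compute its order, and apply Lemma 4. Run the listing algorithm on $M_{m+3}+S_F$ until it prints a second solution or stops. This decides the satisfiability of $F$ in polynomial time. Taking $K=\mathrm{DISJ}$ shows that Claim B implies P = NP.

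Conversely, deciding whether a prefix extends to a solution of $C+S$ is in NP. So if P = NP, Lemma 2 gives Claim B. □

The symmetries in Lemma 4 have up to six transpositions. If the order is part of the input, two are enough.

**Theorem 7.** *It is NP-complete to decide whether an instance of $\mathrm{DISJ}_{\mathrm{LEX}}$, given with its variable order, has a second solution. This holds even if every symmetry used is a product of at most two disjoint transpositions.*

*Proof.* Two solutions form a certificate, so the problem is in NP. We reduce from 3-colouring a graph with at least one vertex.

For each vertex $u$, create variables $z_u,u_0,u_1,u_2,u_3$ and one constraint, with ten tuples, saying that exactly two of them are 0. Every permutation of these five variables is a symmetry. Order the variables so that all the $z_u$ come first and each $u_0$ precedes $u_1,u_2,u_3$.

Use the transpositions $(z_u\ u_k)$ for all $u$ and $k$. Their constraints $z_u\le u_k$ say that $z_u=0$, because the five variables cannot all be 1. Exactly one $u_k$ is then 0, and we write $f(u)=k$. The solutions so far correspond to the maps $f$ from the vertices to $\{0,1,2,3\}$.

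For $u\ne v$ and $j\ge1$, the symmetry $(z_u\ u_k)(v_0\ v_j)$ has the constraint
$$[z_u,v_0]\le_{lex}[u_k,v_j].$$
As $z_u=0$, it fails exactly when $u_k=0$, $v_0=1$ and $v_j=0$, that is, when $f(u)=k$ and $f(v)=j$.

Add this constraint with $k=0$ for all ordered pairs $u\ne v$ and all $j\ge1$. This makes $f$ zero everywhere or nowhere. Add it also with $k=j$ for every edge $uv$ and every $j\ge1$. What remains is the zero map and the proper 3-colourings. □

### 5.2 When Polynomial Delay Is Preserved

The argument of JSD fails because a symmetry can move a solution out of the current branch. For exchanges of rows, suitable lower bounds prevent this.

Partition the variables of $C$ into lists $R_1,\dots,R_p$, called *rows*, which may have different lengths. Write $x_{a,j}$ for the entry of $R_a$ in *column* $j$. Let $E$ be a set of pairs $(a,b)$ with $a<b$ such that $R_a$ and $R_b$ have equal length, and exchanging them entry by entry is a symmetry. Whether we order the variables row by row or column by column, the lexleader constraint of this exchange reduces to $R_a\le_{lex}R_b$.

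**Theorem 8.** *Let $K$ be conservative with polynomial delay. Given $C\in K$ with rows and pairs $E$ as above, we can list with polynomial delay the solutions of $C$ that satisfy $R_a\le_{lex}R_b$ for all $(a,b)\in E$.*

*Proof.* We order the variables column by column and supply the test for Lemma 2. A prefix $\alpha$ assigns all columns before some column $j$, and the entries $x_{a,j}$ with $a\le i$ for some $i\ge0$.

If the columns before $j$ already violate a constraint $R_a\le_{lex}R_b$, reject $\alpha$. Otherwise, call $(a,b)\in E$ *open* if both rows have an entry in column $j$ and agree in all earlier columns. Every extension of $\alpha$ satisfies the constraints of the pairs that are not open.

For each variable $x_{b,j}$, let $\lambda_b$ be the largest value $\alpha(x_{a,j})$ such that $a\le i$ and a directed path of open pairs, possibly empty, leads from $a$ to $b$. If there is no such $a$, let $\lambda_b=\min$. Note that $\lambda_a\le\lambda_b$ for every open pair $(a,b)$.

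Obtain $C'$ from $C$ by fixing $\alpha$ and imposing all the bounds $x_{b,j}\ge\lambda_b$. These are domain reductions, so we can decide the satisfiability of $C'$ in polynomial time. We claim that $C'$ is satisfiable exactly when $\alpha$ extends to a solution of $C$ that satisfies all the row constraints.

In such an extension, the values in column $j$ do not decrease along open pairs, so the extension solves $C'$.

Conversely, let $s$ be the lexicographically least solution of $C'$, and suppose that it violates the constraint of $(a,b)$. This pair is open, and so
$$s(x_{a,j})\ \ge\ s(x_{b,j})\ \ge\ \lambda_b\ \ge\ \lambda_a. \tag{2}$$
Exchanging the two rows gives a solution $s'<_{lex}s$ of $C$ that agrees with $s$ before column $j$. If the first inequality in (2) is an equality, then column $j$ is unchanged as well. If it is strict, then $a>i$, since $a\le i$ would give $\lambda_b\ge s(x_{a,j})$. So $\alpha$ fixes neither $x_{a,j}$ nor $x_{b,j}$, and by (2) the exchanged values respect both bounds. In either case $s'$ solves $C'$, which contradicts the choice of $s$. □

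JSD also single out complete symmetry breaking with one constraint per symmetry. In this case the input is long enough to pay for generate-and-test, provided that we delay some outputs.

**Theorem 9.** *Let $K$ be conservative with polynomial delay. Suppose that we are given $C\in K$, a variable order, a number $g$, and a set $S$ contained in a group of at most $g$ symmetries of $C$. Then we can list the solutions of $C+S$ with a delay polynomial in $g$ and the size of $C+S$. In particular, if $S$ is itself a group, the delay is polynomial in the size of $C+S$.*

*Proof.* Generate the solutions of $C$ in lexicographic order by Lemma 2, and append those that satisfy the lexleader constraints to a queue. After every $g$ generated solutions, remove and print the head of the queue. When generation ends, print the rest of the queue.

It remains to check that the queue is never empty when an output is due. The first $rg$ solutions of $C$ meet at least $r$ orbits of the group. The least member of each of these orbits has already been generated, and it satisfies every lexleader constraint. So at least $r$ solutions have entered the queue by the time of the $r$th output. □

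The queue in this proof may use exponential space. Capelli and Strozecki (2021) give a general technique for avoiding such queues.

We close by locating the point at which Claim B fails.

**Corollary 10.** *Fix $t\ge1$, and restrict Claim B to symmetries that are products of at most $t$ disjoint transpositions, with the variable order given in the input. The restricted claim is true for $t=1$. For every $t\ge2$, it is equivalent to P = NP.*

*Proof.* For $t=1$, apply Theorem 8 to rows of length one, numbered in the given order. For $t\ge2$, polynomial delay would decide the problem of Theorem 7 in polynomial time. The converse follows from Theorem 6. □

## 6 Conclusion

Lexleader constraints in LEX have polynomial delay on their own. Unless P = NP, however, they can destroy the polynomial delay of a conservative class, even one made of disjoint disequalities. The search algorithm proposed by JSD has exponential oracle-delay unconditionally. For conservative classes, polynomial delay is preserved under transpositions, exchanges of rows and fully listed groups of variable symmetries.

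We have not settled two related questions. The first is whether polynomial delay is preserved when the rows and the columns of a matrix are ordered simultaneously. The second is whether it can always be restored by choosing the variable order *after* the set of symmetries is known, which changes the set of solutions to be listed.
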